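# The $L^1$ norm as a universal model for gradient flows of geodesically convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate minimizer, a partly smooth convex function restricts to a geodesically convex function on its active manifold, and the two functions share their gradient curves there. This paper concerns the converse. We prove that every gradient flow on a metric space satisfying the evolution variational inequality of convexity is turned into soft thresholding by an explicit nonexpansive map into $L^2(0,\infty)$. The objective becomes the $L^1$ norm, recentered if there is no minimizer. No assumption is made on curvature, dimension or compactness. For a smooth function with positive definite Hessian and a minimizer on a complete Riemannian manifold, the map can be replaced by a length-preserving embedding, of class $C^1$ away from the minimizer. Two examples on the hyperbolic plane show that the target cannot in general be finite-dimensional, and that the length-preserving statement fails for semidefinite Hessians.

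## 1. Introduction

### 1.1. Motivation

Nonsmooth convex functions give rise to Riemannian geometry. Let $F$ be convex on $\mathbb R^N$ and partly smooth [13] relative to a manifold $\mathcal M$, and consider points of $\mathcal M$ near a minimizer $\bar x$ with $0\in\operatorname{ri}\partial F(\bar x)$. Miller and Malick [16, Cor. 2.14 and (4.13)] showed that at these points the Riemannian gradient of $f=F|_{\mathcal M}$ is the $\mathcal U$-gradient of $F$, which is also its shortest subgradient. They also identified the Riemannian Hessian of $f$ with the Hessian of a $\mathcal U$-Lagrangian, and $\mathcal U$-Lagrangians are convex [12]. So $f$ is geodesically convex near $\bar x$, and its gradient curves are steepest descent curves of $F$.

How much of geodesic convexity arises in this way? Given a geodesically convex function on a curved space, we ask for a map into a flat space that does not increase distances, makes the function convex in the ordinary sense, and preserves its gradient flow. There are reasons for doubt. Curvature changes both the oracle complexity of convex minimization and the conditions for convex interpolation [8]. Moreover, Section 5 exhibits a strongly convex function on the hyperbolic plane for which no such map into any $\mathbb R^N$ exists.

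In Hilbert space the map does exist, and one nonsmooth function serves for all problems. Write $x_t$ for the gradient curve issued from $x$. Let $T_x(m)$ be the time it needs to bring the squared slope of $f$ down to $m>0$. When $f$ is bounded below, we prove that

$$
\|T_x-T_y\|_{2}\le d(x,y),\qquad f(x)-\inf f=\|T_x\|_{1},\qquad T_{x_t}=(T_x-t)_+ . \tag{1.1}
$$

The two equalities are elementary. They say that $x\mapsto T_x$ turns $f$ into the $L^1$ norm, and turns the flow into soft thresholding, which is the gradient flow of that norm in $L^2$. The main point is the inequality. Section 2 derives it from the evolution variational inequality alone (Assumption 1.1), so it holds in Hilbert, Riemannian, Hadamard and Wasserstein spaces alike.

Section 3 builds the resulting model, including the case where $f$ is unbounded below. It also shows that the inequality in (1.1) is the only constraint linking upper bounds on the distances between starting points to the values of $f$ along their trajectories. Section 4 treats smooth functions with positive definite Hessian and a minimizer on a complete Riemannian manifold. There a rearrangement of $T_x$ gives a global embedding that preserves all lengths and identifies the Riemannian gradient with the $\mathcal U$-gradient of the $L^1$ norm. This embedding is $C^1$ away from the minimizer. We claim no higher regularity, and our results concern flows, not discrete algorithms.

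The passage from $F$ to $\mathcal M$ has been developed well beyond [16]; see [14] for subgradient curves and [3] for algorithms. Hidden convexity of another kind, obtained by changing the metric, is studied in [5]. The use of isometric embeddings to show that a class of dynamical systems is universal appears in [20], for potential wells. The estimates closest to (1.1) are discussed in Remark 2.3. We know of no earlier statement of the inequality in (1.1), even for convex functions on $\mathbb R^n$.

### 1.2. Notation and assumptions

*Basic notation.* We write $r_+=\max\{r,0\}$, and $|A|$ and $\mathbf 1_A$ for the measure and the indicator function of a set $A$. Unless another measure space is named, $L^p$ is $L^p(0,\infty)$, with norm $\|\cdot\|_p$. "Smooth" means $C^\infty$, and $\preceq$ is the order on quadratic forms.

*Gradient flows.* The *slope* of a real-valued function $f$ on a metric space $(X,d)$ is the least $|\partial f|(x)\in[0,\infty]$ such that

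$$
f(x)-f(z)\le|\partial f|(x)\,d(x,z)\qquad\text{for all } z\neq x. \tag{1.2}
$$

The following assumption, in force throughout, is the usual metric formulation of the gradient flow of a convex function [1, 17]. An extended-valued function is handled by taking for $X$ its domain.

**Assumption 1.1 (Convex gradient flow).** *The function $f:X\to\mathbb R$ is lower semicontinuous, and $(S_t)_{t\ge0}$ is a semigroup on $X$ with $S_0=\mathrm{id}$. Its trajectories $x_t:=S_tx$ are continuous and satisfy the evolution variational inequality*

$$
\tfrac12d(x_t,z)^2-\tfrac12d(x,z)^2\le\int_0^t\big(f(z)-f(x_s)\big)\,ds\qquad(x,z\in X,\ t\ge0). \tag{1.3}
$$

We use the following known consequences; see [17, Sect. 3], in particular Theorem 3.5 there.

**Proposition 1.2 (Standard properties).** *Each $S_t$ is nonexpansive. The function $t\mapsto|\partial f|(x_t)$ is nonincreasing and right-continuous on $[0,\infty)$, and finite for $t>0$. The curve $x_t$ is locally Lipschitz on $(0,\infty)$ with speed $|\partial f|(x_t)$ almost everywhere, and*

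$$
f(x)-f(x_t)=\int_0^t|\partial f|^2(x_s)\,ds. \tag{1.4}
$$

*Example 1.3 (Hilbert spaces).* Let $F$ be proper, lower semicontinuous and convex on a Hilbert space. A *subgradient curve* of $F$ is a curve $u_t$, continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, with $-\dot u_t\in\partial F(u_t)$ almost everywhere. Exactly one starts from each point of $\operatorname{dom}F$, and these curves satisfy Assumption 1.1 [6].

*Example 1.4 (Curved spaces).* The flow of $-\nabla f$ satisfies Assumption 1.1 when $f$ is smooth and geodesically convex on a complete connected Riemannian manifold, by the first variation formula. So does the gradient flow of a lower semicontinuous convex function on a Hadamard space [2, Ch. 5]. So does the heat flow, for the entropy on the Wasserstein space over $\mathbb R^n$ [1, Ch. 11].

### 1.3. Realizations

**Definition 1.5.** *A* realization *of $f$ in a Hilbert space consists of a proper lower semicontinuous convex function $F$ on that space and a map $\iota:X\to\operatorname{dom}F$ such that*

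(i) *$F\circ\iota-f$ is constant;*

(ii) *$t\mapsto\iota(x_t)$ is a subgradient curve of $F$ for every $x\in X$.*

*It is* nonexpansive *if $\iota$ is $1$-Lipschitz, and* isometric *if $\iota$ also preserves the length of every Lipschitz curve.*

By (1.4), applied to $f$ and to $F$, any realization preserves slopes and the lengths of trajectories. In the situation of [16], the inclusion $\mathcal M\subset\mathbb R^N$ is locally an isometric realization of $F|_{\mathcal M}$.

## 2. Stopping Times

### 2.1. Elementary properties

For $x\in X$ and $m>0$, define the *stopping time*

$$
T_x(m):=\big|\{t\ge0:\ |\partial f|^2(x_t)>m\}\big|\in[0,\infty].
$$

It is nonincreasing in $m$. By Proposition 1.2, the set being measured is the interval $[0,T_x(m))$. Hence, using (1.4) and Fubini's theorem for the second identity,

$$
T_{x_t}=(T_x-t)_+,\qquad f(x)-f(x_t)=\int_0^\infty\min\{T_x(m),t\}\,dm. \tag{2.1}
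$$

**Lemma 2.1 (Values from stopping times).** *The limit $m_*:=\lim_{t\to\infty}|\partial f|^2(x_t)$ does not depend on $x$. The function $T_x$ is infinite on $(0,m_*)$ and finite on $(m_*,\infty)$. For $a>m_*$ the number*

$$
\Psi_x(a):=f(x)-\int_a^\infty T_x(m)\,dm
$$

*is finite, and*

$$
f(x_s)=\Psi_x(a)-as+\int_a^\infty(T_x(m)-s)_+\,dm\qquad\text{for }0\le s\le T_x(a). \tag{2.2}
$$

*Proof.* By (1.4), the limit equals $-\lim f(x_t)/t$. For two starting points $x$ and $y$, the difference $f(x_t)-f(y_t)$ is bounded on $t\ge1$, by (1.2) and Proposition 1.2. So the limit is the same for both. The statement on the finiteness of $T_x$ follows.

If $s\le T_x(a)$, then $\min\{T_x,s\}=s$ on $(0,a]$, so (2.1) reads

$$
f(x)-f(x_s)=as+\int_a^\infty\min\{T_x(m),s\}\,dm.
$$

The choice $s=T_x(a)$ shows that $T_x$ is integrable on $(a,\infty)$. Writing $\min\{T_x,s\}=T_x-(T_x-s)_+$ gives (2.2). □

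### 2.2. The two-point inequality

Nonexpansiveness of $S_t$ is proved by running two trajectories for equal times. Here we run them at different rates, chosen so that their slopes pass each level together.

**Theorem 2.2 (Two-point inequality).** *Under Assumption 1.1, for all $x,y\in X$ and $a>m_*$,*

$$
\frac{(\Psi_x(a)-\Psi_y(a))^2}{a}+\int_a^\infty\big(T_x(m)-T_y(m)\big)^2\,dm\le d(x,y)^2. \tag{2.3}
$$

*Proof.* For $m\ge a$ put $r_m=T_x(m)+T_y(m)$, and let $R=r_a$. The origin and the points $(T_x(m),T_y(m))$, $m\ge a$, form a totally ordered subset of $\mathbb R^2$ for the componentwise order. On this set, each coordinate is therefore a nondecreasing $1$-Lipschitz function of the sum of the coordinates. Extend these two functions by continuity, and then affinely across the gaps. We obtain nondecreasing functions $s,t$ on $[0,R]$ with

$$
s(0)=t(0)=0,\qquad s(r)+t(r)=r,\qquad (s(r_m),t(r_m))=(T_x(m),T_y(m)).
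$$

Set

$$
\sigma(r)=s(r)-t(r),\qquad e(r)=f(x_{s(r)})-f(y_{t(r)}),\qquad D(r)=\tfrac12d(x_{s(r)},y_{t(r)})^2.
$$

Let $r<r'$. Apply (1.3) first to the trajectory of $x$ with $z=y_{t(r)}$, and then to that of $y$ with $z=x_{s(r')}$:

$$
D(r')-D(r)\le\int_{s(r)}^{s(r')}\big(f(y_{t(r)})-f(x_\rho)\big)d\rho+\int_{t(r)}^{t(r')}\big(f(x_{s(r')})-f(y_\rho)\big)d\rho .
$$

By (1.4), $f$ is uniformly continuous along both trajectories on bounded time intervals. So the right-hand side is $-e(r)(\sigma(r')-\sigma(r))+o(r'-r)$, uniformly in $r$. Summing over finer and finer partitions of $[0,R]$ gives

$$
D(0)-D(R)\ge\int_0^Re(r)\sigma'(r)\,dr. \tag{2.4}
$$

This integral can be computed exactly. Let $A=\Psi_x(a)-\Psi_y(a)$. By (2.2),

$$
e(r)=A-a\sigma(r)+\int_a^\infty\delta_m(r)\,dm,\qquad \delta_m(r):=(T_x(m)-s(r))_+-(T_y(m)-t(r))_+ .
$$

The choice of $s$ and $t$ gives $\delta_m(r)=\sigma(r_m)-\sigma(r)$ for $r\le r_m$, and $\delta_m(r)=0$ for $r\ge r_m$. Therefore

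$$
\int_0^R\delta_m\,\sigma'\,dr=\tfrac12\sigma(r_m)^2=\tfrac12\big(T_x(m)-T_y(m)\big)^2.
$$

It also gives $e(R)=A-a\sigma(R)$, whence

$$
\int_0^R(A-a\sigma)\,\sigma'\,dr=\frac{A^2-e(R)^2}{2a}.
$$

Fubini's theorem applies, since $|\delta_m\sigma'|\le T_x(m)+T_y(m)$. Thus (2.4) becomes

$$
d(x,y)^2\ge\frac{A^2}{a}+\int_a^\infty(T_x-T_y)^2\,dm+\Big(2D(R)-\frac{e(R)^2}{a}\Big).
$$

Both endpoints $x_{T_x(a)}$ and $y_{T_y(a)}$ have slope at most $\sqrt a$. So (1.2) gives $e(R)^2\le2aD(R)$, and the last term is nonnegative. □

*Remark 2.3.* Two classical estimates [6, 17] are cases of (2.3) in which one of the stopping times vanishes.

- If $y$ is a minimizer, then $T_y=0$, and letting $a\downarrow0$ gives $2\int_0^\infty(f(x_t)-f(y))\,dt\le d(x,y)^2$.
- Keeping only the levels $|\partial f|^2(y)<m<|\partial f|^2(x_t)$ gives $|\partial f|^2(x_t)\le|\partial f|^2(y)+d(x,y)^2/t^2$.

For one-homogeneous functions, the quantity $\|T_x\|_2^2$ occurs in another form in the Parseval identity of [7]. Comparison of trajectories at unequal times is used in [11], and a contraction estimate with a remainder involving the two entropy curves is proved in [4]. The improvements in [4, 11] come from a finite dimension parameter, which (2.3) does not need.

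## 3. The $L^1$ Model

### 3.1. Soft thresholding

Regard $\|\cdot\|_1$ as a convex function on $L^2$. Let $u\ge0$ have support of finite measure. The subgradients at $u$ are the $g\in L^2$ with $|g|\le1$ and $g=1$ on $\{u>0\}$. The objects of $\mathcal{VU}$-theory [12, 16] are accordingly

$$
\mathcal U(u)=L^2(\{u>0\}),\qquad\mathcal V(u)=L^2(\{u=0\}),\qquad g_{\mathcal U}(u)=\mathbf 1_{\{u>0\}}. \tag{3.1}
$$

To cover functions without minimizers, we let the center of the norm leave $L^2$. Call $b:(0,\infty)\to[0,\infty]$ a *shift* if it is measurable and is integrable on $(a,\infty)$ for some $a$. Define

$$
F_b(u):=\int_0^\infty\max\{u,\,-u-2b\}\,dm\qquad(u\in L^2).
$$

The integrand is $|u+b|-b$ where $b$ is finite, and $u$ where $b$ is infinite. In particular $F_0=\|\cdot\|_1$.

**Lemma 3.1 (Model flow).** *For any shift $b$, the function $F_b$ is convex and lower semicontinuous on $L^2$, with domain $L^1\cap L^2$. If $u$ lies in this domain and $u\ge-b$, then $F_b(u)=\int u$, and the subgradient curve issued from $u$ is $u_t=\max\{u-t,-b\}$.*

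*Proof.* The integrand is a convex $1$-Lipschitz function of $u$ that vanishes at $0$. So the integral over $(0,a)$ is finite and continuous on $L^2$. The integral over $(a,\infty)$ differs from $\int_a^\infty|u+b|$ by a constant, and is lower semicontinuous by Fatou's lemma. This proves the first sentence. When $u\ge-b$, the integrand equals $u$.

The function $u-u_t=\min\{t,u+b\}$ is bounded and integrable, and tends to $0$ in $L^2$ as $t\downarrow0$. The sets $A_t=\{u+b>t\}$ decrease, have finite measure for $t>0$, and satisfy $u_t=u-\int_0^t\mathbf 1_{A_s}ds$. Hence $u_t$ is locally Lipschitz on $(0,\infty)$, with $-\dot u_t=\mathbf 1_{A_t}$ for almost every $t$. On $A_t$ the integrand of $F_b$ has derivative $1$ at $u_t$, and off $A_t$ it is minimal at $u_t=-b$. Thus $\mathbf 1_{A_t}\in\partial F_b(u_t)$. □

### 3.2. The canonical realization

**Theorem 3.2 (Universality of the $L^1$ norm).** *Under Assumption 1.1, $f$ has a nonexpansive realization in $L^2$ with $F=F_b$, where $b=T_o$ for an arbitrary base point $o\in X$. If $f$ is bounded below, then (1.1) holds. If $f$ has a minimizer, one can take $F=\|\cdot\|_1$ and $\iota(x)=T_x$.*

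*Proof.* By Lemma 2.1, $b=T_o$ is a shift. By (2.3), $T_x-T_o$ is square integrable on $(m_*,\infty)$. Being integrable at infinity, it is also integrable on $(m_*,\infty)$. So the limit

$$
\psi(x):=\lim_{a\downarrow m_*}\big(\Psi_x(a)-\Psi_o(a)\big)=f(x)-f(o)-\int_{m_*}^\infty(T_x-T_o)\,dm
$$

exists. If $m_*=0$, then $\psi=0$, since (2.3) gives $|\Psi_x(a)-\Psi_o(a)|\le\sqrt a\,d(x,o)$. Define

$$
\iota(x)(m)=\begin{cases}\psi(x)/m_*,&0<m<m_*,\\ T_x(m)-T_o(m),&m>m_*.\end{cases}
$$

Letting $a\downarrow m_*$ in (2.3) gives $\|\iota(x)-\iota(y)\|_2\le d(x,y)$. Moreover $\iota(x)\ge-b$, so

$$
F_b(\iota(x))=\int_0^\infty\iota(x)\,dm=f(x)-f(o).
$$

From (2.1) we get $T_{x_t}=(T_x-t)_+$ and $\psi(x_t)=\psi(x)-m_*t$. As $b=\infty$ on $(0,m_*)$, this means that $\iota(x_t)=\max\{\iota(x)-t,-b\}$. By Lemma 3.1, $\iota$ is a realization.

Suppose that $f$ is bounded below. Then $m_*=0$ by (1.4), which gives the inequality in (1.1). By (1.3), $t\,(f(x_t)-f(z))\le\frac12d(x,z)^2$ for every $z$, so $f(x_t)\to\inf f$. Letting $t\to\infty$ in (2.1) gives $\|T_x\|_1=f(x)-\inf f$. Finally, if $o$ is a minimizer, then $b=0$. □

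### 3.3. Two consequences

Let $p:[0,\infty)\to[0,\infty)$ be continuous and convex with limit $0$ at infinity. We call such a function a *profile*, and set $T_p(m)=|\{t:-p'(t)>m\}|$. By Proposition 1.2 and the preceding proof, $t\mapsto f(x_t)-\inf f$ is a profile whenever $f$ is bounded below.

**Corollary 3.3 (Interpolation of profiles).** *Let $(p_i)$ be a nonempty family of profiles and let $D_{ij}\in[0,\infty)$. The following are equivalent.*

(i) *There are a flow satisfying Assumption 1.1 and points $x^i$ with $f(x^i_t)=p_i(t)$ and $d(x^i,x^j)\le D_{ij}$ for all $i,j,t$.*

(ii) *The same holds for the subgradient flow of a convex function on a Hilbert space.*

(iii) *$\|T_{p_i}-T_{p_j}\|_2\le D_{ij}$ for all $i,j$.*

*Proof.* Clearly (ii) implies (i). Under (i) we have $m_*=0$ and $T_{x^i}=T_{p_i}$, so (2.3) gives (iii). Assume (iii), fix an index $i_0$, and take $b=T_{p_{i_0}}\in L^1$. By Lemma 3.1, the subgradient curve of $F_b+\|b\|_1$ issued from $T_{p_i}-b$ is $(T_{p_i}-t)_+-b$. The value along it is $\int(T_{p_i}-t)_+\,dm=p_i(t)$, which proves (ii). □

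The inequality in (1.1) is therefore the best lower bound on $d(x,y)$ that can be read from the two profiles. It also follows that curvature cannot worsen any worst-case bound on profiles whose hypotheses involve only the profiles and upper bounds on initial distances.

The second consequence is a transport inequality. For a probability measure $\mu=\rho\,dx$ on $\mathbb R^n$, let $\operatorname{Ent}(\mu)=\int\rho\log\rho$ and $I(\mu)=\int|\nabla\rho|^2/\rho$. Let $T_\mu(m)$ be the time at which $I(e^{t\Delta}\mu)$ falls to $m$.

**Corollary 3.4 (Heat flow).** *If $\mu$ and $\nu$ have finite second moments and finite entropy, then*

$$
\int_0^\infty(T_\mu-T_\nu)^2\,dm\le W_2(\mu,\nu)^2,\qquad\int_0^\infty(T_\mu-T_\nu)\,dm=\operatorname{Ent}(\mu)-\operatorname{Ent}(\nu).
$$

*Proof.* The squared slope of $\operatorname{Ent}$ for the Wasserstein distance $W_2$ is $I$ [1, Ch. 10]. Since $I(e^{t\Delta}\mu)\le n/(2t)$, we have $m_*=0$. Let $a\downarrow0$ in (2.3), as in the proof of Theorem 3.2. □

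As $T_\mu$ vanishes beyond $I(\mu)$, the Cauchy–Schwarz inequality recovers the HWI inequality $\operatorname{Ent}(\mu)-\operatorname{Ent}(\nu)\le\sqrt{I(\mu)}\,W_2(\mu,\nu)$ of [19].

## 4. Isometric Realization on Riemannian Manifolds

The map $x\mapsto T_x$ preserves length along trajectories but may lose it in other directions. For a radial function, for instance, it collapses every sphere to a point. We now restore the missing length. Throughout this section we assume the following.

**Assumption 4.1 (Strict convexity).** *$\mathcal M$ is a complete connected Riemannian manifold of positive dimension. The function $f$ is smooth, its Riemannian Hessian $H$ is positive definite at every point, and it has a minimizer $\bar x$. We normalize $f(\bar x)=0$.*

This covers every smooth strongly geodesically convex function on such a manifold.

### 4.1. The missing length

Put $\mathcal M^\circ=\mathcal M\setminus\{\bar x\}$, $G=\|\nabla f\|^2$ and $\gamma=2H(\nabla f,\nabla f)$. Strict convexity along geodesics from $\bar x$ shows that $f$ has compact sublevel sets and no other critical point. So all trajectories converge to $\bar x$. We have $dG=2H(\nabla f,\cdot)$, and hence $\frac{d}{dt}G(x_t)=-\gamma(x_t)<0$ on $\mathcal M^\circ$.

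Each maximal trajectory in $\mathcal M^\circ$ crosses the compact hypersurface $\Sigma=\{f=1\}$ exactly once. Indeed, $f$ decreases to $0$ in forward time. In backward time the trajectory exists as long as $f\le1$, and $f$ increases at a rate bounded away from zero. The crossing point defines a smooth submersion $\theta:\mathcal M^\circ\to\Sigma$ that is constant on trajectories.

The map $(G,\theta)$ is then a diffeomorphism from $\mathcal M^\circ$ onto an open set $O\subset(0,\infty)\times\Sigma$. Let $z(m,\theta)$ be its inverse. Note that $(m,\theta(x))\in O$ whenever $0<m\le G(x)$. For $(m,\theta(x))\in O$, define the signed time $\tau(x,m)$ by

$$
S_{\tau(x,m)}\,x=z(m,\theta(x)). \tag{4.1}
$$

By the implicit function theorem, $\tau$ is smooth and $\partial_m\tau=-1/\gamma(z)$. We have $T_x(m)=\tau(x,m)_+$ where $\tau$ is defined, and $T_x(m)=0$ for $m>G(x)$. So $(x,m)\mapsto T_x(m)$ is locally Lipschitz on $\mathcal M^\circ\times(0,\infty)$, and smooth off $\{m=G(x)\}$.

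By a *field* we mean a continuous assignment of a quadratic form on $\mathrm T_\theta\Sigma$ to each $(m,\theta)\in O$.

**Lemma 4.2 (Splitting of the metric).** *There is a positive definite field $k$ such that, for $x\in\mathcal M^\circ$ and $\xi\in\mathrm T_x\mathcal M$,*

$$
\|\xi\|^2=\int_0^{G(x)}\Big[(d_x\tau\,\xi)^2+(\partial_m\tau)^2\,k_{(m,\theta(x))}(\mathrm D\theta\,\xi)\Big]dm. \tag{4.2}
$$

*Proof.* The vector $w=\mathrm DS_t(x)\xi$ satisfies $\frac d{dt}\|w\|^2=-2H(w,w)$. The trajectory stays in a compact set, on which $H$ is uniformly positive definite, so $\|w\|\to0$. The substitution $m=G(x_t)$ gives

$$
\|\xi\|^2=\int_0^\infty2H(w,w)\,dt=\int_0^{G(x)}\frac{2H(w,w)}{\gamma}\,dm.
$$

Differentiating (4.1) in $x$ gives $w=(d_x\tau\,\xi)\nabla f+v$, where $v=\mathrm D_\theta z\,(\mathrm D\theta\,\xi)$. Since $G(z(m,\theta))=m$, we have $2H(\nabla f,v)=dG(v)=0$. Hence

$$
\frac{2H(w,w)}\gamma=(d_x\tau\,\xi)^2+\frac{2H(v,v)}\gamma .
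$$

This proves (4.2) with $k(\zeta)=2\gamma\,H(\mathrm D_\theta z\,\zeta,\mathrm D_\theta z\,\zeta)$, where $\gamma$ and $H$ are evaluated at $z(m,\theta)$. The field $k$ is positive definite because $\mathrm D_\theta z$ is injective. □

### 4.2. Elementary fields

For an interval $I=[a,b]$, put $c_I(m)=\frac12\big((m-a)(b-m)\big)_+$. A field is *elementary* if it has the form $c_I(m)\,dy(\theta)^2$, with $I\subset(0,\infty)$ a nondegenerate compact interval and $y:\Sigma\to\mathbb R$ smooth. The proof of the next lemma borrows the spirals and the successive corrections of Nash [18].

**Lemma 4.3 (Decomposition).** *Every positive definite field on $O$ is the pointwise sum of a sequence of elementary fields.*

*Proof.* Let $h$ be a positive semidefinite field with compact support $K\subset O$, and let $K'\subset O$ be a compact neighborhood of $K$. We first show that $h$ is a uniform limit of finite sums of elementary fields vanishing outside $K'$.

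Extend $h$ by zero, convolve it in $m$ with the normalized kernel $c_{[-\varepsilon,\varepsilon]}$, and replace the integral by a Riemann sum. This approximates $h$ by a positive combination of fields $c_{[m_i-\varepsilon,m_i+\varepsilon]}(m)\,h(m_i,\theta)$.

Next take smooth functions $\chi_l$ on $\Sigma$ with $\sum\chi_l^2=1$, each with small support inside a chart of a fixed finite atlas. On the support of $\chi_l$, freeze the coefficients of $h(m_i,\cdot)$ at one point of that support. The frozen form is a sum of squares $d\ell^2$ of nonzero linear functions of the coordinates, the sum being empty if the form is zero.

It remains to approximate the terms $\chi^2d\ell^2$. For this, let $N\to\infty$ in

$$
d\Big(\frac{\chi\cos N\ell}N\Big)^2+d\Big(\frac{\chi\sin N\ell}N\Big)^2=\chi^2d\ell^2+\frac{d\chi^2}{N^2}.
$$

Every term produced is supported near a point of $K$, so the claim follows.

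Now let $h_0$ be positive definite, and let $K_1\subset K_2\subset\cdots$ be compact sets with union $O$. Given a positive definite field $h_{l-1}$, choose a continuous cutoff $\beta:O\to[0,1]$ with compact support and with $\beta=1$ on $K_l$. The claim provides a finite sum $e_l$ of elementary fields such that

$$
-\tfrac14h_{l-1}\preceq e_l-\tfrac12\beta h_{l-1}\preceq\tfrac14h_{l-1}.
$$

The field $h_l=h_{l-1}-e_l$ satisfies $\frac14h_{l-1}\preceq h_l\preceq h_{l-1}$ on $O$, and $h_l\preceq\frac34h_{l-1}$ on $K_l$. Therefore $h_l\to0$ pointwise and $h_0=\sum_le_l$. □

Each elementary field will be produced by moving the levels $m$ in a measure-preserving way.

**Lemma 4.4 (Rotating sphere).** *For each $I=[a,b]$ with $0<a<b<\infty$, there are a nonatomic standard measure space $(\Omega_I,\nu_I)$ and a function $\mu_I:\Omega_I\times\mathbb R\to(0,\infty)$, smooth in its second argument $\alpha$, with the following properties.*

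(i) *For each $\alpha$, the map $\mu_I(\cdot,\alpha)$ carries $\nu_I$ to Lebesgue measure on $(0,\infty)$.*

(ii) *The derivative $\partial_\alpha\mu_I$ is bounded and vanishes where $\mu_I\notin I$. Given $\mu_I=m$, it has mean $0$ and second moment $c_I(m)$.*

(iii) *If $\mu_I(\cdot,\alpha)=\mu_I(\cdot,\alpha')$ almost everywhere, then $\alpha-\alpha'\in2\pi\mathbb Z$.*

*Proof.* Let $\Omega_I$ be the disjoint union of $(0,\infty)\setminus I$, with Lebesgue measure, and the sphere of radius $(b-a)/2$ about $0\in\mathbb R^3$, with the uniform measure of mass $b-a$. On the first part put $\mu_I(\omega,\alpha)=\omega$. On the sphere put

$$
\mu_I(\omega,\alpha)=\tfrac12(a+b)+\omega_1\cos\alpha+\omega_2\sin\alpha .
$$

Property (i) is Archimedes' theorem that a coordinate on the sphere is uniformly distributed. Given $\mu_I=m\in I$, the point $\omega$ is uniform on a circle of squared radius $(m-a)(b-m)$, and $\partial_\alpha\mu_I$ is a centered coordinate in the plane of that circle. This gives (ii). Property (iii) is immediate from the formula. □

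### 4.3. The embedding

**Theorem 4.5 (Isometric universality).** *Under Assumption 4.1, there is a topological embedding $\iota:\mathcal M\to L^2$ that is an isometric realization of $f$ with $F=\|\cdot\|_1$. On $\mathcal M^\circ$ it is of class $C^1$, its derivative is a linear isometry, and*

$$
\mathrm D\iota(x)\,\mathrm T_x\mathcal M\subset\mathcal U(\iota(x)),\qquad \mathrm D\iota(x)\nabla f(x)=g_{\mathcal U}(\iota(x)). \tag{4.3}
$$

*Proof.* **Construction.** We write the field of Lemma 4.2 as

$$
k=\sum_{j\ge1}c_{I_j}\,dy_j^2, \tag{4.4}
$$

reserving the odd indices to separate points. Let $G_0=\min_\Sigma G$, so that $(0,G_0]\times\Sigma\subset O$. Fix finitely many smooth functions that separate the points of $\Sigma$. For odd $j$, let $I_j=[G_0/(j+1),G_0/j]$, and let $y_j$ run cyclically through positive multiples of these functions. Choose the multiples so small that $2^{j/2}|y_j|<\pi$ and $c_{I_j}dy_j^2\preceq k/2$. These intervals are disjoint and accumulate only at $0$. Subtracting the odd terms from $k$ therefore leaves a positive definite field, and Lemma 4.3 supplies the even terms.

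Let $\Omega$ be the disjoint union of the spaces $\Omega_{I_j}$, with measures $2^{-j}\nu_{I_j}$. It is a standard, nonatomic, $\sigma$-finite space of infinite measure. It is thus isomorphic to $(0,\infty)$ up to null sets, and we may construct $\iota$ in $L^2(\Omega)$. For $x\in\mathcal M^\circ$ and $\omega\in\Omega_{I_j}$, set

$$
\mu_x(\omega)=\mu_{I_j}\big(\omega,\,2^{j/2}y_j(\theta(x))\big),\qquad\iota(x)=T_x\circ\mu_x,
$$

and set $\iota(\bar x)=0$.

Since $\sum2^{-j}=1$, each $\mu_x$ is measure preserving, so $\iota(x)$ is a rearrangement of $T_x$. Also, $\mu_x$ is constant along trajectories. Hence (1.1) gives

$$
\|\iota(x)\|_1=f(x),\qquad\|\iota(x)\|_2\le d(x,\bar x),\qquad\iota(x_t)=(\iota(x)-t)_+ . \tag{4.5}
$$

By Lemma 3.1, $\iota$ is a realization.

**The derivative.** Fix $x\in\mathcal M^\circ$. For almost every $\omega$ we have $\mu_x(\omega)\ne G(x)$, and then $\iota(\cdot)(\omega)$ is smooth near $x$. For $\omega\in\Omega_{I_j}$, its derivative in the direction $\xi$ is

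$$
L_x\xi(\omega)=\mathbf 1_{\{\mu_x(\omega)<G(x)\}}\Big[d_x\tau\,\xi+2^{j/2}\,\partial_m\tau\;\partial_\alpha\mu_{I_j}\;dy_j(\mathrm D\theta\,\xi)\Big],
$$

with the derivatives of $\tau$ taken at $(x,\mu_x(\omega))$. Square this and integrate over $\Omega_{I_j}$. By Lemma 4.4 the cross term disappears, and the result is

$$
\int_0^{G(x)}\Big[2^{-j}(d_x\tau\,\xi)^2+(\partial_m\tau)^2\,c_{I_j}(m)\,dy_j(\mathrm D\theta\,\xi)^2\Big]dm .
$$

Summing over $j$ and using (4.4) and (4.2), we obtain $\|L_x\xi\|_2=\|\xi\|$.

If $(x^i,\xi^i)\to(x,\xi)$, then $L_{x^i}\xi^i\to L_x\xi$ almost everywhere, and the norms converge by the identity just proved. So the convergence holds in $L^2$, and $L$ is continuous.

Let $c:[0,1]\to\mathcal M^\circ$ be a smooth curve. Each function $s\mapsto\iota(c(s))(\omega)$ is Lipschitz. By Fubini's theorem, for almost every $\omega$ its derivative equals $L_{c(s)}\dot c(s)(\omega)$ for almost every $s$. Therefore

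$$
\iota(c(1))-\iota(c(0))=\int_0^1L_{c(s)}\dot c(s)\,ds\qquad\text{in }L^2(\Omega).
$$

Thus $\iota$ is $C^1$ on $\mathcal M^\circ$, with $\mathrm D\iota=L$.

The function $L_x\xi$ vanishes outside $\{\mu_x<G(x)\}=\{\iota(x)>0\}$. Furthermore $d_x\tau(\nabla f)=1$ and $\mathrm D\theta(\nabla f)=0$. In view of (3.1), this proves (4.3).

**Lengths.** By (4.5), $\iota$ is continuous at $\bar x$. A minimizing geodesic meets $\bar x$ at most once, so $\iota$ is $1$-Lipschitz on $\mathcal M$. For a Lipschitz curve $c$, the speeds of $c$ and $\iota\circ c$ agree almost everywhere on $\{c\ne\bar x\}$, and both vanish almost everywhere on $\{c=\bar x\}$. Hence lengths are preserved.

**Injectivity.** Only $\bar x$ is mapped to $0$. Suppose that $\iota(x)=\iota(x')$ with $x,x'\in\mathcal M^\circ$. Taking decreasing rearrangements gives $T_x=T_{x'}$, and so $G(x)=G(x')$. The function $T_x$ is strictly decreasing on $(0,G(x))$, and this interval contains $I_j$ for all large odd $j$. For these $j$ it follows that $\mu_x=\mu_{x'}$ almost everywhere on $\Omega_{I_j}$. Lemma 4.4(iii) and the bound $2^{j/2}|y_j|<\pi$ give $y_j(\theta(x))=y_j(\theta(x'))$. These $y_j$ separate points, so $\theta(x)=\theta(x')$, and then $x=x'$.

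**Continuity of the inverse.** Suppose that $\iota(x^i)\to\iota(x)$. By (4.5), $\iota(S_1x^i)\to\iota(S_1x)$. Since $(u-1)_+\le u^2/4$, the values $f(S_1x^i)$ are bounded, so the points $S_1x^i$ lie in a compact set. Continuity and injectivity of $\iota$ then force $S_1x^i\to S_1x$. As $S_1$ is a diffeomorphism onto an open subset of $\mathcal M$, we conclude that $x^i\to x$. □

*Remark 4.6.* The second relation in (4.3) is the first-order identity of [16, (4.13)], now valid on all of $\mathcal M^\circ$. We do not assert that $\iota(\mathcal M)$ is an active manifold in the sense of [13]: only $C^1$ regularity is obtained, and its tangent spaces are proper subspaces of $\mathcal U$. We also leave open whether an isometric realization exists when the Hessian is positive definite but there is no minimizer.

## 5. Two Obstructions

### 5.1. Infinite dimension is necessary

A curve $c$ is *self-contracted* if $d(c(t_2),c(t_3))\le d(c(t_1),c(t_3))$ whenever $t_1\le t_2\le t_3$. Inequality (1.3) with $z=x_{t_3}$ shows that every trajectory has this property. We use the following theorem of [9], which goes back to [15] for rectifiable curves: *a bounded self-contracted curve in $\mathbb R^N$ has length at most $C_N$ times its diameter, where $C_N$ depends only on $N$.*

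On Riemannian manifolds, self-contracted curves in a compact set still have finite length [10]. The next example shows that the ratio of length to diameter can be unbounded, even among the trajectories of a single function.

**Theorem 5.1 (No finite-dimensional realization).** *On the half-plane $\{q>0\}$ with the hyperbolic metric $g=(dp^2+dq^2)/q^2$, the function*

$$
f(p,q)=\frac{e^{p^4}+p^2+q^2}{q}
$$

*has Hessian $H\succeq2g$ and satisfies Assumption 4.1 up to an additive constant. It has no realization with Lipschitz $\iota$ in any $\mathbb R^N$.*

*Proof.* Write $f=\varphi(p)/q+q$ with $\varphi(p)=e^{p^4}+p^2$. The components of the Hessian are $f_{pp}-f_q/q$, $f_{pq}+f_p/q$ and $f_{qq}+f_q/q$. This gives

$$
H=f\,g+\frac{\varphi''-2}{q}\,dp^2 .
$$

Since $\varphi''\ge2$ and $f\ge1/q+q\ge2$, we have $H\succeq2g$. The minimizer is $(0,1)$.

Consider the trajectory issued from $(L,1)$, with $L>1$. It converges to $(0,1)$, and $p$ decreases strictly as long as it is positive. Along the part where $1\le p\le L$,

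$$
-\frac{d(q^2)}{dp}=-2q\,\frac{f_q}{f_p}=\frac{2(\varphi-q^2)}{\varphi'}\le\frac{2\varphi}{\varphi'}\le\frac1{p^3},
$$

because $\varphi\le2e^{p^4}$ and $\varphi'\ge4p^3e^{p^4}$. So $q^2\le3/2$ on this part, and its length is at least $\sqrt{2/3}\,(L-1)$.

On the other hand, the distance from the trajectory to the minimizer never exceeds its initial value, which is $2\operatorname{arsinh}(L/2)\le2\log(1+L)$.

A realization in $\mathbb R^N$ with Lipschitz constant $\Lambda$ would map this trajectory to a self-contracted curve of the same length and of diameter at most $4\Lambda\log(1+L)$. Hence

$$
\sqrt{2/3}\,(L-1)\le4\Lambda C_N\log(1+L)\qquad\text{for all }L>1,
$$

which is false. □

In particular, no smooth isometric embedding of the hyperbolic plane in $\mathbb R^N$ makes this $f$ the restriction of a convex function whose subdifferentials contain the Riemannian gradients. Theorem 4.5 nevertheless realizes $f$ isometrically by the $L^1$ norm.

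### 5.2. Semidefinite Hessians

Theorem 3.2 needs no strict convexity. The last result shows that Theorem 4.5 does, whichever convex function is used as the model.

**Theorem 5.2 (No isometric realization).** *Let $\phi:\mathbb R\to\mathbb R$ be smooth, even and convex, with $\phi''(0)>0$ and $\phi'=1$ on $[1,\infty)$. On the hyperbolic plane, $f=\phi(d(o,\cdot))$ is smooth and geodesically convex, with unique minimizer $o$. It has no isometric realization in any Hilbert space.*

*Proof.* Use polar coordinates $(r,\vartheta)$ about $o$. Smoothness follows from the evenness of $\phi$. The Hessian has eigenvalues $\phi''(r)$ and $\phi'(r)\coth r$, which are nonnegative, and $\phi'(r)>0$ for $r>0$.

Suppose that $(F,\iota)$ is an isometric realization. For $r>1$, the trajectory from $(r,\vartheta)$ to $(1,\vartheta)$ has slope $1$ and length $r-1$, and the same holds for its image. By (1.2) applied to $F$,

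$$
r-1=F(\iota(r,\vartheta))-F(\iota(1,\vartheta))\le\|\iota(r,\vartheta)-\iota(1,\vartheta)\| .
$$

The image is therefore a segment traversed at unit speed, and $r\mapsto\iota(r,\vartheta)$ is affine on $[1,\infty)$. For $r\ge2$ this gives

$$
\iota(r,\cdot)=(r-1)\,\iota(2,\cdot)-(r-2)\,\iota(1,\cdot).
$$

The circle of radius $r$ has length $2\pi\sinh r$, and $\iota$ preserves lengths. Hence $\sinh r\le(r-1)\sinh2+(r-2)\sinh1$, which fails for large $r$. □
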